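# Limits of transmission by signal-blind hubs in weak, noisy chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hubs can support a signal along a chain of non-hub subnetworks without communicating it themselves. Here we determine how far this division of labor extends. We consider chains with Gaussian input noise that are too weak to regenerate a signal under any prescribed drive. Each of $N_{\rm h}$ hubs emits one bit per step, in response to the active subnetwork and to past hub spikes. The hubs are *blind* if their entire spike record is independent of the signal. For rate signals and chain gain $\rho<1$, after a transient logarithmic in the stimulus size, blind hubs sustain at most $N_{\rm h}\rho^2/(1-\rho^2)+1$ bits. They sustain one bit for at most $2^{(1+o(1))N_{\rm h}\rho^2/(1-\rho^2)^2}$ further steps. Both bounds hold for any wiring and any number of non-hubs, and both constants are attained if hubs may gate connections in wide subnetworks. For spiking units with firing probabilities bounded away from 0 and 1 and a small coupling-to-noise ratio $\gamma$, of order $\gamma^{-2}\ln m$ blind hubs are necessary to cross a long chain of $m$ subnetworks. A designed circuit of threshold units attains this order.

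---

Highly connected cells have been found in developing neural circuits [1], and such hubs are usually pictured as relays. Jahnke, Memmesheimer and Timme proposed another role for them [2]. In their networks a synchronous pulse travels along a weak feed-forward chain of ordinary neurons. The hubs answer it with an unspecific echo, which drives the chain through a tangent bifurcation so that the pulse regenerates itself. The hubs are needed for transmission, but the identity of the signal stays in the chain. Dendritic nonlinearities and external oscillations also reduce the coupling that a chain needs [3]. All these mechanisms require a drive at which the chain itself becomes regenerative. What can hubs achieve, without carrying the signal, when no such drive exists?

In this Letter, we show that they can still sustain transmission, at any nonzero chain coupling, and we determine the price. A circuit of probabilistic threshold units keeps a signal alive over a distance exponential in the number of hubs, although the hub spikes contain exactly no information about it. We then prove that neither rewiring nor additional non-hub neurons can improve the order of the exponent. For rate-coded signals we find the optimal exponent and the optimal number of transmitted bits, including the constants.

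Consider a chain of subnetworks $n=0,\dots,m$ with $N_{\rm g}$ neurons each and activities $X_n$. A signal $M$, drawn from a finite set, selects the distribution of the stimulus $X_0$. After subnetwork $n$ has been active, the hubs emit a pattern $H_n\in\{0,1\}^{N_{\rm h}}$. This may be any randomized function of $X_n$ and the earlier patterns. The hubs have no other memory. Their record $H_{\le n}$ then acts on subnetwork $n+1$. Our examples use this fast feedback, while our bounds also cover slower or refractory hubs. We call the hubs *blind* if $H=(H_0,\dots,H_{m-1})$ is independent of $M$.

In the *spiking model*, $X_n\in\{0,1\}^{N_{\rm g}}$. The excitatory and inhibitory inputs to the next subnetwork form the vector

$$ (I_+,I_-)=W_nX_n+u_n(H_{\le n})+\sigma\xi_n\in\mathbb R^{2N_{\rm g}}. \tag{1}$$

Here $W_n$ contains the chain synapses, the drive $u_n$ is arbitrary, and $\xi_n$ is fresh standard Gaussian noise. Each neuron spikes independently with a probability $p^{\rm sp}(I_+,I_-)\in[\delta,1-\delta]$, which may be any function of its two inputs. We assume that the chain is weak in operator norm:

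$$ \|W_n\|\le\gamma\sigma,\qquad 0<\gamma^2\le\frac1{32\ln(2/\delta)},\qquad 0<\delta\le\frac14 . \tag{2}$$

In the *rate model*, $X_n\in\mathbb R^{N_{\rm g}}$ and

$$ X_{n+1}=f_n(X_n,H_{\le n})+\sigma\xi_n,\qquad |f_n(x,h)-f_n(x',h)|\le\rho|x-x'|, \tag{3}$$

with Euclidean norms and gain $0<\rho<1$. An example is $f_n=W_n\phi(x+u_n(h))$ with $\|W_n\|\sup|\phi'|\le\rho$. Equation (3) also allows the hubs to gate connections.

We begin with a spiking circuit. Its units are those of [2], with a step-like effect of inhibition and a nonzero background firing probability:

$$ p^{\rm sp}(I_+,I_-)=\begin{cases}1-\delta& I_+\ge\Theta_{\rm d}\ \text{and}\ I_-\le\Theta_{\rm i},\\ \delta&\text{otherwise.}\end{cases} \tag{4}$$

Constant background inputs are free parameters.

**Theorem 1.** *Let $\gamma,\delta$ satisfy (2), and let $N_{\rm g}=N_{\rm h}\ge6400/\gamma^2$. There is a circuit with $\|W_n\|=\gamma\sigma$ in which all neurons, hubs included, obey (4) with input noise $\sigma$, and no synapse is stronger than $21\sigma$. Its hubs are blind to a binary signal. With probability at least*
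$$1-2m\exp(-\gamma^2N_{\rm h}/6400),$$
*a majority vote in each subnetwork returns the signal.*

To construct the circuit, set $\sigma=1$ and write $s_i=\pm1$ according to whether neuron $i$ of the active subnetwork spikes. Let $\alpha$ be the excess of a neuron's mean excitation over $\Theta_{\rm d}$, and $\beta$ the excess of $\Theta_{\rm i}$ over its mean inhibition. It spikes with probability $\delta+(1-2\delta)\Phi(\alpha)\Phi(\beta)$, where $\Phi$ is the standard normal distribution function. The circuit exploits the symmetry of this expression in $\alpha$ and $\beta$.

Neuron $i$ of the next subnetwork has two presynaptic partners. Its predecessor $i$ contacts it through one excitatory and one inhibitory synapse, each of strength $2\omega=\gamma/\sqrt2$. Hub $i$ does the same with strength $2-a$. We choose the background so that

$$ (\alpha,\beta)=\begin{cases}(a+\omega s_i,\;2-\omega s_i)&\text{if hub }i\text{ is silent},\\ (2+\omega s_i,\;a-\omega s_i)&\text{if hub }i\text{ spikes}.\end{cases}$$

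Put $F(x)=\Phi(a+x)\Phi(2-x)$ and note that $\omega<0.1$. The sum $F(\omega)+F(-\omega)$ is below 1 at $a=0$ and above 1 at $a=1/2$. We fix $a$ in between so that it equals 1. The successor's state $s_i'$ then has mean $\varepsilon s_i$ if the hub is silent and $-\varepsilon s_i$ if it spikes, where

$$\varepsilon=(1-2\delta)\,[F(\omega)-F(-\omega)]\ge\omega/4 .$$

The inequality follows from $F'\ge\Phi'(0.6)\Phi(1.9)-\Phi'(1.9)>1/4$ on $[-\omega,\omega]$. Thus $\varepsilon^2\ge\gamma^2/128$, and a hub spike inverts the effect of one weak connection.

Hub $i$ receives equal excitatory and inhibitory synapses from the whole active subnetwork, such that

$$ (\alpha,\beta)=(10+L_i,\;10-L_i),\qquad L_i=10s_i+8\bar s/\varepsilon ,$$

where $\bar s$ is the average of the $s_j$. The synaptic strengths are at most $20+16/(\varepsilon N_{\rm h})\le21$.

Suppose that $\bar s\in[\varepsilon/8,2\varepsilon]$. If $s_i=1$, then $L_i\ge11$ and $\Phi(\alpha)\Phi(\beta)<0.16$. If $s_i=-1$, then $L_i\in[-9,6]$ and $\Phi(\alpha)\Phi(\beta)>0.84$. So a hub tends to spike when its neuron disagrees with the majority. Given $X_n$, the $s_i'$ are independent with means in $[\varepsilon/3,\varepsilon]$. By Hoeffding's inequality with deviation $\varepsilon/5$, their average leaves $[\varepsilon/8,2\varepsilon]$ with probability at most $2e^{-N_{\rm h}\varepsilon^2/50}$.

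As stimuli we take a pattern with $\bar s$ in this interval and its mirror image $s\mapsto-s$. Mirroring leaves all hub firing probabilities unchanged and commutes with the update of the chain. Hence $H$ has the same distribution for both stimuli. A union bound over the $m$ steps proves Theorem 1.

These hubs report which neurons dissent, but not what the majority says. Could another scheme do much better, for instance by using far more non-hubs than hubs? To answer this for both models, put

$$ (\eta,S)=\begin{cases}\big(2\gamma^2,\ \gamma^2N_{\rm g}/2\big)&\text{spiking model},\\ \big(\rho^2,\ \rho^2\,\mathbb E|X_0|^2/(2\sigma^2)\big)&\text{rate model}.\end{cases}$$

We assume $S<\infty$ and let $m_0$ be the least positive integer with $\eta^{m_0-1}S\le\ln2$. This is the passive decay length of the stimulus, and it grows only like $\ln S$.

For a uniform binary signal, let $\Delta$ be the total variation distance between the distributions of $(X_m,H)$ under the two signal values. The best decoder of $(X_m,H)$ is right with probability $(1+\Delta)/2$. Let $\Delta_{\rm h}$ be the same distance for $H$ alone, so that blind hubs have $\Delta_{\rm h}=0$.

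**Theorem 2.** *Consider the spiking model (1, 2) or the rate model (3), with any hubs as above and $m\ge m_0$. With mutual information in bits,*

$$ I(M;X_m,H)\le I(M;H)+\frac{\eta}{1-\eta}N_{\rm h}+1 . \tag{5}$$

*For a uniform binary signal and every $\kappa\in(0,1)$,*

$$ \Delta\le\frac{\Delta_{\rm h}}{\kappa}+e^{-\lambda(m-m_0)},\qquad \lambda=\kappa(1-\kappa)(1-\eta)\operatorname{erfc}\!\left(\frac{\sqrt{\eta(N_{\rm h}+1)\ln2}}{(1-\eta)(1-\kappa)}\right). \tag{6}$$

The subnetwork size enters only through $m_0$. Blindness is not assumed: by (6), a signal that survives much farther than $m_0+1/\lambda$ must have left a trace in the hub spikes.

For the spiking model, suppose that $m\ge2m_0$, that $\Delta_{\rm h}\le1/8$, and that the signal is decoded with probability at least $3/4$. Taking $\kappa=1/2$ gives $m\le(2\ln4)/\lambda$. Since $\eta<0.031$ and $\operatorname{erfc}x\ge\frac12e^{-2x^2}$,

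$$ N_{\rm h}\ge\frac{\ln m-4}{12\gamma^2}. \tag{7}$$

Theorem 1 achieves this reliability with $\lceil6400\gamma^{-2}\ln(8m)\rceil$ hubs. For long chains it is therefore optimal up to an absolute constant.

To see the origin of these limits, compare the network with a *reference chain* that starts from $X_0=0$ and has its hubs clamped to a record $h$. Clamping reproduces the drive that the hubs deliver, but not what their spikes reveal about the chain. In both models, one step can be realized as

$$X_n\to Z_n\to Y_n=Z_n+\sqrt v\,\xi\to X_{n+1},$$

where the outer arrows are Markov kernels that may depend on $H_{\le n}$. We show in the Supplemental Material that the reference distribution $Q$ of $Z_n$ satisfies, for all distributions $P$,

$$ D(P*\mathcal N_v\,\|\,Q*\mathcal N_v)\le\eta D(P\|Q),\qquad \mathcal W_2(P,Q)^2\le\frac{2v\eta}{1-\eta}D(P\|Q). \tag{8}$$

Here $D$ is relative entropy in nats, $\mathcal N_v$ is the centered Gaussian with covariance $vI$, and $\mathcal W_2$ is the quadratic Wasserstein distance.

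Let $D_n$ be the mean relative entropy of the distribution of $Y_n$, given $(M,H_{\le n})$, with respect to its reference distribution. Convexity gives $D_0\le S$. Markov kernels do not increase relative entropy. Conditioning on $H_{n+1}$ raises its mean by the conditional mutual information between $H_{n+1}$ and $X_{n+1}$, which is at most $b=N_{\rm h}\ln2$. With (8), we obtain the iterated bound

$$ D_{n+1}\le\eta(D_n+b),\qquad\text{hence}\qquad D_n\le\eta^nS+\frac{\eta b}{1-\eta}. \tag{9}$$

The reference does not depend on $M$, so $I(M;X_m\mid H)\le D_{m-1}/\ln2$. This proves (5).

The second inequality in (8) keeps the activity distributions of the two signal values within a bounded distance of each other. The noise then confuses them at a rate bounded from below. This leads to (6), whose proof is in the Supplemental Material.

For blind hubs in the rate model, letting $\kappa\to0$ slowly as $N_{\rm h}\to\infty$ gives

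$$\log_2(1/\lambda)=(1+o(1))\,\frac{N_{\rm h}\rho^2}{(1-\rho^2)^2}.$$

Neither this constant nor the one in (5) can be improved.

**Theorem 3.** *Fix $\rho\in(0,1)$ and let $N_{\rm h}\to\infty$. For each of the following tasks there are rate networks (3) with blind hubs, $\ln N_{\rm g}=O(N_{\rm h})$ and $m_0=O(N_{\rm h})$ that perform it.*

*(a) For any fixed $\epsilon\in(0,1)$, transmit one of $\lfloor2^{(1-\epsilon)N_{\rm h}\rho^2/(1-\rho^2)}\rfloor$ signals over a number of subnetworks exponential in $N_{\rm h}$.*

*(b) Transmit one bit over $m=2^{(1-o(1))N_{\rm h}\rho^2/(1-\rho^2)^2}$ subnetworks.*

*In both cases, with probability tending to one, a fixed readout that does not use the hubs returns the signal in every subnetwork.*

In construction (a), each signal has its own route, and each route has a pool of spontaneously fluctuating neurons. The hubs name the position of the largest fluctuation in the pool of the active route. That position is then opened in *all* routes. It is uniformly distributed whichever route is active, yet only the active route is systematically amplified. For $\rho^2>1/2$, the chain thereby sustains more bits than a hub pattern could hold.

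In summary, hubs need not make a chain regenerative in order to support transmission without carrying the signal. Below the bifurcation used in [2] there is a second regime, in which the number of hubs limits range and content, and enlarging the subnetworks adds only a logarithmic transient. Feedback is essential there. A drive generated independently of the chain, such as an external oscillation, can be conditioned on and counts as $N_{\rm h}=0$ in Theorem 2.

Without a helper, the loss of information in noisy layered systems has been bounded by Evans and Schulman and by Polyanskiy and Wu, and thresholds for random layered networks were found by Makur, Mossel and Polyanskiy [4]. Theorems 2 and 3 quantify how far a blind helper can overcome such loss. The principle that each bit read by a controller buys at most one bit of order is that of Touchette and Lloyd [5]. Correcting errors without learning the message is the idea of syndrome measurement in quantum codes [6]. Theorem 1 realizes a repetition code in this way, and Theorem 3(b) borrows the modular measurement of Gottesman, Kitaev and Preskill [7]. Naming one of many independent samples is a device from channel simulation [8]. Venkatesh, Dutta and Grover have stressed that activity independent of a message can take part in its flow [9]. We know of no earlier bounds on the capacity or range attainable with a given number of blind helpers.

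Our examples require designed hub wiring, and those of Theorem 3 also use gating and exponentially wide subnetworks. We do not claim that randomly wired hubs reach these limits. Blindness refers to hub spikes, not to their subthreshold inputs. Finally, the bounds do not restrict chains that some drive makes regenerative, such as those of [2]. For spiking units, couplings between condition (2) and that bifurcation remain to be understood.

## Supplemental Material

### Proof of Eq. (8)

A distribution $Q$ satisfies the logarithmic Sobolev inequality $\mathrm{LSI}(c)$ if $\operatorname{Ent}_Q(g^2)\le2c\,\mathbb E_Q|\nabla g|^2$ for all smooth $g$. We say that a density $e^{-U}$ has *curvature at least $k$* if $\nabla^2U\succeq kI$. We use the following known facts.

1. Curvature at least $k>0$ implies $\mathrm{LSI}(1/k)$ and $\operatorname{Var}g\le k^{-1}\mathbb E|\nabla g|^2$. An $L$-Lipschitz map multiplies the LSI constant by at most $L^2$, and the constants add under convolution [10].
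2. $\mathrm{LSI}(c)$ implies $\mathcal W_2(P,Q)^2\le2cD(P\|Q)$ [11].
3. $\mathrm{LSI}(c)$ implies $D(P*\mathcal N_v\|Q*\mathcal N_v)\le\frac c{c+v}D(P\|Q)$ [12].
4. The image of a density of curvature at least 1 under a surjective linear map $T$ has curvature at least $\|T\|^{-2}$ [13].

By facts 2 and 3, it suffices to show that the reference distribution of $Z_n$ satisfies $\mathrm{LSI}(c)$ with $c/(c+v)\le\eta$. We set $\sigma=1$ from now on.

*Rate model.* Take $Z_n=f_n(X_n,h)$, $v=1$ and $X_{n+1}=Y_n$. By fact 1, the LSI constants of the reference chain obey $c_0=0$ and $c_{n+1}\le\rho^2c_n+1$. So $Z_n$ has constant $c=\rho^2/(1-\rho^2)$, and $c/(c+v)=\rho^2$.

*Spiking model.* We smooth the binary variables with Gaussians, in the spirit of Bauerschmidt and Bodineau [14]. Let $Z_n$ be $X_n$ plus standard Gaussian noise, and take $v=\gamma^{-2}-1$. Then $Y_n$ is $X_n$ plus noise of covariance $\gamma^{-2}I$. Write $W=W_n$. Adding independent Gaussian noise of covariance $I-\gamma^{-2}WW^{\mathsf T}\succeq0$ to $WY_n+u_n$ reproduces (1). This gives the required factorization.

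We show by induction that the reference density of $Z_n$ has curvature at least $1/2$. Then $c=2$ and $c/(c+v)\le2\gamma^2$. The claim holds for the standard Gaussian $Z_0$.

Assume it for $n$, and put $L=4\ln(2/\delta)$. With an independent standard Gaussian $\xi'$, define

$$G=WZ_n+(\gamma^2I-WW^{\mathsf T})^{1/2}\xi'+u_n .$$

This is an affine image of $(Z_n/\sqrt2,\xi')$ whose linear part has $TT^{\mathsf T}=\gamma^2I+WW^{\mathsf T}$. By fact 4 and (2), $G$ has curvature at least $1/(2\gamma^2)\ge4L$.

Moreover, $G$ is $WX_n+u_n$ plus noise of covariance $\gamma^2I$. Let $G_i\in\mathbb R^2$ be the component belonging to neuron $i$. We can therefore generate $X_{n+1}$ by letting the neurons spike independently with probabilities $\tilde p(G_i)$, where $p=p^{\rm sp}$ and

$$\tilde F(g)=\mathbb EF(g+r\xi),\qquad r^2=1-\gamma^2\ge\tfrac12 .$$

Let $F$ be any function with values in $[\delta,1]$. Let $\nu$ be the standard Gaussian reweighted by $F(g+r\xi)/\tilde F(g)\le1/\delta$. For a unit vector $e$, Jensen's inequality gives

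$$\mathbb E_\nu(e\cdot\xi)^2\le4\ln\mathbb E_\nu e^{(e\cdot\xi)^2/4}\le4\ln(\sqrt2/\delta)\le L.$$

Since $\nabla\ln\tilde F=\mathbb E_\nu\xi/r$ and $\nabla^2\ln\tilde F=(\operatorname{Cov}_\nu\xi-I)/r^2$, we have

$$|\nabla\ln\tilde F|^2\le2L,\qquad\nabla^2\ln\tilde F\preceq2LI. \tag{S1}$$

Now reweight the joint distribution of $(G,X_{n+1})$ by $e^{\theta\cdot X_{n+1}}$, for any $\theta\in\mathbb R^{N_{\rm g}}$. Up to normalization, the density of $G$ is multiplied by $\prod_i\tilde F_i(G_i)$, where

$$F_i=\frac{1-p+pe^{\theta_i}}{\max(1,e^{\theta_i})}\in[\delta,1].$$

By (S1), it retains curvature at least $2L$. Given $G$, the neurons still spike independently. Their probabilities $q_i(G_i)$ have log-odds $\theta_i+\ln\tilde p-\ln(1-\tilde p)$. Applying (S1) to $p$ and $1-p$ gives $|\nabla q_i|^2\le L/2$. The law of total variance and fact 1 yield, for every unit vector $e$,

$$\operatorname{Var}_\theta(e\cdot X_{n+1})\le\frac14+\frac{L/2}{2L}=\frac12. \tag{S2}$$

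The negative logarithm of the density of $Z_{n+1}$ has Hessian $I-\operatorname{Cov}(X_{n+1}\mid Z_{n+1}=z)$. Because $x_i^2=x_i$, this conditioning is the reweighting with $\theta_i=z_i-1/2$. Thus (S2) completes the induction. ∎

### Proof of Eq. (6)

We follow the part of the two signal distributions that the noise has not yet merged. For a finite measure $\mu$ of mass $|\mu|$, attached to a hub record $h$, define its *cost* as $|\mu|\,D(\mu/|\mu|\,\|\,Q_h)$. Here $Q_h$ is the reference distribution of the same variable, and the zero measure has cost zero.

Splitting $\mu$ into $k$ nonnegative parts, with the same reference, raises the total cost by at most $|\mu|\ln k$. Indeed, the increase is $|\mu|$ times the mutual information between the variable and the label of the part.

Put
$$D_*=\frac{b+\ln2}{(1-\eta)(1-\kappa)},\qquad A_n=(1-\lambda)^{\,n-m_0+1}.$$
For $n\ge m_0-1$ we construct a set of *live* records $h=(h_0,\dots,h_n)$ and nonnegative measures $\mu_h^0,\mu_h^1$ for $Y_n$ with three properties:

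(i) $\mu_h^0-\mu_h^1=\Pr(M=0,H_{\le n}=h,Y_n\in\cdot)-\Pr(M=1,H_{\le n}=h,Y_n\in\cdot)$.

(ii) Their total mass is at most $A_n$.

(iii) Their total cost is at most $(D_*-b)A_n$.

At $n=m_0-1$, all records are live and we take the true measures. Property (iii) follows from (9). We pass from $n$ to $n+1$ in three stages.

*First*, propagate the measures to $X_{n+1}$, split them according to the hub response, and propagate them to $Z_{n+1}$. These operations are linear and do not depend on $M$, so they preserve the difference property (i). The total cost is now at most $D_*A_n$.

*Second*, for an extended record $h$, let $w_h$ be the sum of its two masses, and let $\pi_0,\pi_1$ be their proportions. Retire the record if $|\pi_0-\pi_1|>\kappa$. This increases neither mass nor cost.

*Third*, add the Gaussian noise, and subtract from both measures of each live record their pointwise minimum. This preserves (i). By (8) and the splitting bound, the cost is at most $(\eta D_*+\ln2)A_n$. Since $\lambda\le\kappa(1-\eta)$, we have $\eta D_*+\ln2+b\le(1-\lambda)D_*$, which gives (iii) at $n+1$.

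It remains to check (ii). Fix a live record of positive mass. Let $P^0,P^1$ be its normalized measures before the noise, let $d_0,d_1$ be their relative entropies to the reference, and put $d_h=\pi_0d_0+\pi_1d_1$. By (8), the triangle inequality and Cauchy–Schwarz,

$$\frac{\mathcal W_2(P^0,P^1)^2}{8v}\le\frac{\eta\,(\sqrt{d_0}+\sqrt{d_1})^2}{4(1-\eta)}\le\frac{\eta\,d_h}{4\pi_0\pi_1(1-\eta)}\le\frac{\eta\,d_h}{(1-\eta)(1-\kappa^2)} .$$

Gaussian densities of covariance $vI$ centered at $z$ and $z'$ have a pointwise minimum of mass $\operatorname{erfc}\sqrt{|z-z'|^2/(8v)}$. The function $x\mapsto\operatorname{erfc}\sqrt x$ is convex and decreasing. Averaging over an optimal coupling therefore shows that the minimum of $P^0*\mathcal N_v$ and $P^1*\mathcal N_v$ has mass at least $\operatorname{erfc}\sqrt{\mathcal W_2^2/(8v)}$.

Since $2\min(\pi_0,\pi_1)\ge1-\kappa$, the record retains mass at most $w_hg(d_h)$, where

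$$g(d)=1-(1-\kappa)\operatorname{erfc}\sqrt{\frac{\eta d}{(1-\eta)(1-\kappa^2)}} .$$

This function is nonnegative, increasing and concave. We know that $\sum w_h\le A_n$ and $\sum w_hd_h\le D_*A_n$. Assign the missing mass $A_n-\sum w_h$ to $d=0$. Jensen's inequality then gives

$$\sum_hw_hg(d_h)\le A_ng(D_*)\le A_n(1-\lambda),$$

where the last step uses $1-\kappa^2\ge1-\kappa$. This is (ii).

Finally, $\Delta$ is at most the sum, over complete records, of the $L^1$ norms of the true differences in (i) at $n=m-1$. Live records contribute at most $A_{m-1}\le e^{-\lambda(m-m_0)}$. Markov kernels contract $L^1$, so all continuations of a retired record $h$ together contribute at most

$$w_h\le\kappa^{-1}\,|\Pr(M=0,h)-\Pr(M=1,h)|.$$

No retired record extends another. These terms therefore sum to at most $\Delta_{\rm h}/\kappa$. ∎

### Proof of Theorem 3

Both constructions use *carriers* and *pools*. A pool is a set of coordinates that evolve independently by $z\mapsto\rho z+\xi$. They start in their stationary distribution $\mathcal N(0,\tau^2)$, with $\tau^2=1/(1-\rho^2)$, independently of $M$. Each carrier has $m$ pools. Pool $n$ is read only at step $n$, and from that step on $f$ sets its coordinates to zero. When it is read, it is thus independent of the signal, the carriers and all earlier hub patterns.

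**(a)** Let $K$ be the stated number of signals. Take carriers $y^1,\dots,y^K$, with pools of size $2^{N_{\rm h}}$. The readout is the index of the largest carrier. The pattern $H_n$ is the position of the largest entry in pool $n$ of that carrier. Every carrier $j$ is updated from its own current pool $z^j$ by

$$y^j\mapsto\rho\left(\rho y^j+\sqrt{1-\rho^2}\,z^j_{H_n}\right)+\xi^j .$$

For a fixed hub pattern, $f_n$ is linear with norm $\rho$. Given the signal and all earlier patterns, $H_n$ is uniform. Hence the hubs are blind.

Let $R=(1-o(1))\tau\sqrt{2b}$ be the expected maximum of a pool, and put $A=\rho R/\sqrt{1-\rho^2}$. Start from $y^M=A$, with all other carriers at zero. Until the first readout error, the network agrees with an ideal process in which the hubs always use the pool of carrier $M$.

In the ideal process, $y^M$ has mean $A$ at every step. It is a Lipschitz function of independent standard Gaussians, with squared Lipschitz constant at most $(1+\rho^2)/(1-\rho^4)=\tau^2$. Every other carrier is a centered Gaussian of variance at most $\tau^2$. Put

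$$J=\frac{A^2}{2\tau^2}=(1-o(1))\frac{b\rho^2}{1-\rho^2}.$$

Compare all carriers with the level $(1-\epsilon/4)A$. By Gaussian concentration [10], an error at a given step has probability at most

$$Ke^{-(1-\epsilon/2)J}+e^{-\epsilon^2J/16}.$$

This is exponentially small in $N_{\rm h}$. A union bound allows $m=\lfloor e^{cN_{\rm h}}\rfloor$ for some $c=c(\rho,\epsilon)>0$.

**(b)** Take one carrier $y$, whose sign is the readout. Let $A$ be a large integer and $R=A\sqrt{1-\rho^2}/\rho$. The signal $M=\pm1$ starts as $y=AM$. Let $\varphi$ be the density of $\mathcal N(0,\tau^2)$, and use pools of size $k=\lceil A^2/(4\varphi(R+1))\rceil$. Write $[y]$ for the integer nearest to $y$. At each step the hubs report three items.

1. The residue $\hat e\in\{-A,\dots,A-1\}$ for which $[y]-\hat e$ is an odd multiple of $A$. Let $s'$ be the sign of that multiple, which is not reported.
2. The position $i$ of the first marked entry of the current pool. Each entry $z$ with $\big||z|-R\big|\le1$ is marked independently with probability $\varphi(R+1)/\varphi(z)$, and no other entry is marked.
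3. The sign $\beta=s'\operatorname{sgn}z_i$.

An entry is marked with probability $4\varphi(R+1)$, so a pool has no mark with probability at most $e^{-A^2}$. In that event the hubs emit a stop symbol forever, and $f=0$ from then on. Otherwise $z_i$ is uniform on $\pm[R-1,R+1]$, independently of $i$. The hubs need $4Ak+1$ patterns in all.

Define $\chi(lA+r)=A\operatorname{sgn}l+r$ for odd $l$ and $|r|\le1/2$, and interpolate linearly in between. This function is 1-Lipschitz. The update

$$y\mapsto y'=\rho\left(\rho\,\chi(y-\hat e)+\sqrt{1-\rho^2}\,\beta z_i\right)+\xi$$

therefore satisfies (3). If $y=As+e$ with $s=\pm1$, then $y'=As'+e'$, where

$$e'=\rho^2(e-[e])+\rho\sqrt{1-\rho^2}\;s'(|z_i|-R)+\xi . \tag{S3}$$

The residue $\hat e\equiv[e]\pmod{2A}$ depends on $e$ alone. Given the signal, the past and the existence of a mark, the variables $i$, $\beta$ and $s'(|z_i|-R)$ are independent. Their distributions do not depend on $s'$, because the last two are uniform on $\{\pm1\}$ and $[-1,1]$. The offsets and hub patterns thus form an autonomous Markov process, started from $e=0$ for either signal. Hence the hubs are exactly blind, even on runs where transmission fails.

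If $|e|<A-1/2$, then $\operatorname{sgn}y=s'=s$. By (S3), $|e'-\xi|\le1$. Each step therefore fails with probability at most

$$\Pr(|\xi|\ge A-\tfrac32)+e^{-A^2}\le2e^{-(A-3/2)^2/2}.$$

With $m=\lfloor e^{(A-2)^2/2}\rfloor$, the total failure probability tends to zero. Moreover,

$$\ln(4Ak+1)=\frac{(1-\rho^2)^2}{\rho^2}\,\frac{A^2}{2}+O(A).$$

Choosing the largest $A$ with $4Ak+1\le2^{N_{\rm h}}$ gives the stated range.

In both constructions, $N_{\rm g}$ and $\mathbb E|X_0|^2$ are $e^{O(N_{\rm h})}$, so $m_0=O(N_{\rm h})$. ∎

---

[1] P. Bonifazi et al., Science **326**, 1419 (2009).

[2] S. Jahnke, R.-M. Memmesheimer, and M. Timme, *Hub-activated signal transmission in complex networks*, arXiv:1403.6422 (2014).

[3] S. Jahnke, M. Timme, and R.-M. Memmesheimer, Phys. Rev. X **2**, 041016 (2012); S. Jahnke, R.-M. Memmesheimer, and M. Timme, PLoS Comput. Biol. **10**, e1003940 (2014).

[4] W. S. Evans and L. J. Schulman, IEEE Trans. Inf. Theory **45**, 2367 (1999); Y. Polyanskiy and Y. Wu, *ibid.* **62**, 35 (2016); A. Makur, E. Mossel, and Y. Polyanskiy, *Broadcasting on random directed acyclic graphs*, arXiv:1811.03946.

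[5] H. Touchette and S. Lloyd, Phys. Rev. Lett. **84**, 1156 (2000).

[6] P. W. Shor, Phys. Rev. A **52**, R2493 (1995).

[7] D. Gottesman, A. Kitaev, and J. Preskill, Phys. Rev. A **64**, 012310 (2001).

[8] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, IEEE Trans. Inf. Theory **56**, 438 (2010).

[9] P. Venkatesh, S. Dutta, and P. Grover, IEEE Trans. Inf. Theory **66**, 5456 (2020).

[10] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014); D. Chafaï, J. Math. Kyoto Univ. **44**, 325 (2004).

[11] F. Otto and C. Villani, J. Funct. Anal. **173**, 361 (2000); N. Gozlan, Ann. Probab. **37**, 2480 (2009).

[12] Y. Chen, S. Chewi, A. Salim, and A. Wibisono, *Improved analysis for a proximal algorithm for sampling*, Proc. Conference on Learning Theory (2022), analysis of the forward step.

[13] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976); A. Saumard and J. A. Wellner, Stat. Surv. **8**, 45 (2014).

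[14] R. Bauerschmidt and T. Bodineau, J. Funct. Anal. **276**, 2582 (2019).
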